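\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\due}{\mathit{due}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\ob}{\mathit{ob}}
\newcommand{\init}{\mathit{init}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\down}{\operatorname{down}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Exact}{\textsc{ExactDel}}
\newcommand{\Bound}{\textsc{BoundDel}}
\newcommand{\Finite}{\textsc{FiniteDel}}

\title{Synthesis of Fault Detection and Identification Components\\
from Clausal Proofs of Diagnosability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
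\maketitle

\begin{abstract}
An on-board diagnoser must raise alarms from partial observations, with little
memory and little time per observation. In the design flow of Bozzano, Cimatti,
Gario and Tonetta, a model checker first shows that the plant is diagnosable.
The diagnoser is then built from scratch by a subset construction, which can be
doubly exponential in the number of plant variables.

In this paper, we show that a clausal proof of diagnosability can itself be run
as a diagnoser. Suppose that the twin-plant check, for an exact delay or for a
finite delay with an explicit bound, is proved by an inductive invariant of $m$
clauses and by resolution derivations of $s$ lines. One pass over the proof
yields a correct and complete diagnoser, not necessarily maximal, with $m$ bits
of memory and $O(s)$ time per observation. The construction applies to
asynchronous plants and to sites that do not communicate. A bounded delay $d$
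takes a proof about $d+2$ copies and costs a factor $d+1$.

For finite plants and one site there is a converse. If proofs may use ghost
variables and take facts about a single copy for granted, then the least memory
of a diagnoser equals the least number of clauses, up to an additive logarithmic
term. If the plant is also synchronous, the least circuit size equals the least
number of lines, up to a constant factor. We extend the synthesis to synchronous
plants over linear real arithmetic, with one real register for each
unconditional inequality between the copies. Finally, we show that the memory
bound fails exponentially for invariants containing one 2-DNF formula, and for
proofs by the liveness-to-safety reduction.
\end{abstract}

\noindent\textbf{Keywords:} Fault Detection and Identification; Diagnoser
Synthesis; Model Checking; Resolution; Feasible Interpolation.

\section{Introduction}

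A Fault Detection and Identification (FDI) component, or diagnoser, reads the
observable events of a plant and raises alarms about its hidden behavior.
Bozzano, Cimatti, Gario and Tonetta~\cite{BCGT15} give a language for specifying
such components, and prove that a specification can be implemented exactly when
the plant is diagnosable. They stress that the component has to run on board,
under tight limits on time and computing power.

The two sides of this equivalence are handled by very different algorithms.
Diagnosability is usually checked on the \emph{twin plant}, made of two copies
of the plant that produce the same observations~\cite{JHCK01,CPC03}. This is
ordinary model checking, and engines such as IC3~\cite{Bradley11} do it without
enumerating states. The diagnoser is obtained by enumerating \emph{sets} of
states~\cite{Sampath95,BCGT15}. For a plant with $n$ Boolean variables it may
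have doubly exponentially many states, and in the worst case no diagnoser does
better~\cite{Rintanen07}. The work spent on the first step is not used in the
second. Scalable synthesis, diagnosers with less than perfect recall,
infinite-state plants and integration with recovery are all left as future work
in~\cite{BCGT15}.

Our goal is to bound the cost of a diagnoser by the cost of proving that one
exists. We consider \emph{clausal proofs}: an inductive set of clauses, as
returned by IC3, together with resolution derivations of its inductiveness. Our
main result (Theorems~\ref{thm:observers} and~\ref{thm:synthesis}) turns each
clause into a latch and each inference into a gate. A proof with $m$ clauses and
$s$ lines gives a diagnoser with $m$ bits of memory, updated in time $O(s)$. No
belief state is built, and no solver is called once the proof is available. This
covers exact delays, finite delays with an explicit bound, and alarms that are
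required only in a given context. It also covers asynchronous plants, and
several sites that observe different events and never communicate. For a bounded
delay $d$ we start from a proof about $d+2$ copies and lose a factor $d+1$
(Theorem~\ref{thm:bounded}).

The gates for a single derivation are those of the feasible interpolation
theorem of Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{Krajicek97,Pudlak97}. We feed
their outputs back to their inputs, so that the circuit performs the induction
at run time. The main difficulty is asynchrony. Between two observations every
copy may take an unbounded number of steps, and the diagnoser cannot react to
them. We show that three monotone fixpoint computations account for all these
steps, for all copies at once.

For finite plants and one site, the method loses almost nothing
(Theorem~\ref{thm:converse}). Allow proofs to use ghost variables and to assume
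true facts about a single copy. Then the least memory of a diagnoser is the
least number of clauses, up to an additive logarithmic term. For synchronous
plants, the least circuit size is the least number of lines, up to a constant
factor.

We then study how far the correspondence extends. For synchronous plants over
linear real arithmetic, an unconditional inequality between the two copies
becomes a real register (Theorem~\ref{thm:real}). On the other hand, the form of
the proof matters (Theorem~\ref{thm:limits}). There are plants of size $O(n)$
whose diagnosers all need $2^n$ bits, although their diagnosability follows from
an invariant of size $O(n)$, and also has a clausal proof of size $O(n)$, with
ghosts, after the liveness-to-safety reduction.

Unlike those of~\cite{BCGT15}, our diagnosers need not be maximal: they meet the
required delay, but may not raise the alarm at the earliest possible time. We do
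not bound the cost of finding a proof, and we report no experiments.

Section~\ref{sec:background} recalls the setting and presents a running example.
Section~\ref{sec:char} defines the requirements and the proofs that we work
with. Section~\ref{sec:synth} contains the synthesis algorithm, and
Section~\ref{sec:converse} its converse. Section~\ref{sec:real} deals with real
variables, and Section~\ref{sec:limits} with the lower bounds. Earlier work is
discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusions}
concludes.

\section{Background}\label{sec:background}

\subsection{Labeled Transition Systems}

A labeled transition system (LTS) $S=\tup{V,E,I,\mathcal T}$ consists of state
variables $V$, a finite set of events $E$, an initial condition $I$ and, for each
event $e$, a formula $\mathcal T(e)$ over $V$, the next-state variables $V'$ and
auxiliary variables. The events in a set $E_o\subseteq E$ are observable. An
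observable event may carry \emph{data} variables, such as sensor readings, which
also occur in $\mathcal T(e)$. An \emph{$e$-step} is an assignment satisfying
$\mathcal T(e)$. An \emph{observation} is an observable event together with a
value of its data. A \emph{path} is a finite sequence of consecutive steps from
an initial state, and a \emph{trace} is an infinite one.

An LTS is \emph{finite} if all its variables are Boolean, and \emph{synchronous}
if $E_o=E$. It is \emph{deterministic} if it has one initial state, and exactly
one successor for each state, event and data value. As in~\cite{BCGT15}, a
\emph{plant} has no reachable deadlock and no fairness constraint. We assume that
it has an initial state.

Let $S_0,\dots,S_k$ be LTSs with disjoint state and auxiliary variables, such
that each unobservable event belongs to only one of them. In the product
$S_0\otimes\dots\otimes S_k$, the components that have the event $e$ \emph{take
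part} in it: they make $e$-steps with the same data. For each other component
the event is \emph{foreign}, and that component makes an \emph{idle step}, in
which $V'=V$.

\subsection{Diagnosers and Alarm Conditions}

A \emph{diagnoser} for a plant $P$ is a deterministic LTS $D$ over $E_o$ with a
Boolean state variable $A$, the alarm. The Boolean state variables of $D$,
including $A$, are its \emph{latches}. A finite diagnoser with $b$ latches is
given by one next-state circuit of fan-in two for each event. If the circuit for
$e$ has $g_e$ gates, the \emph{size} of $D$ is $|D|=\sum_e(b+g_e)$.

We use the past operators $Y$ (yesterday) and $O$ (once), and the future
operators $X$, $F$ and $G$. Past formulas are treated as state predicates, by
adding monitor variables to the plant. The predicate $\ob$ holds at
\emph{observation points}, the positions entered by an observable step. For a
past formula $\beta$, the alarm conditions of~\cite{BCGT15} are the following.
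\[
\begin{array}{l|l|l}
\text{Condition} & \tau & \text{Completeness}\\ \hline
\Exact(A,\beta,d) & Y^d\beta & G(\beta\to X^d(A\wedge\ob))\\
\Bound(A,\beta,d) & O^{\le d}\beta & G(\beta\to F^{\le d}(A\wedge\ob))\\
\Finite(A,\beta)  & O\beta & G(\beta\to F(A\wedge\ob))
\end{array}
\]
The diagnoser is \emph{complete} if $D\otimes P$ satisfies the formula in the
last column, and \emph{correct} if it satisfies $G(A\wedge\ob\to\tau)$. At an
observation point, $K\tau$ means that $\tau$ holds at every observation point of
every trace that is reached with the same sequence of observations. The
condition is \emph{diagnosable} if $P$ satisfies the completeness formula with
$K\tau$ in place of $A$. For finite plants this is equivalent to the existence of
a correct and complete finite diagnoser~\cite{BCGT15}. A correct diagnoser is
\emph{maximal} if $A$ holds at all observation points where $K\tau$ holds.

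\subsection{Resolution}

A clause is a set of literals, read as their disjunction. A \emph{derivation} is
a sequence of clauses, called lines. Each line is an axiom, a \emph{weakening}
(superset) of an earlier line, or the \emph{resolvent} $C\vee D$ of earlier lines
$C\vee x$ and $D\vee\neg x$. The atom $x$ is the \emph{pivot}. We use the
completeness of resolution: every non-tautological clause that follows
propositionally from the axioms has a derivation.

\subsection{Running Example}

We formalize the light bulb mentioned in~\cite{BCGT15}. The plant has a switch
$w$ and a fault flag $f$, both initially false. The observable events
$\mathit{on}$ and $\mathit{off}$ set and clear $w$, and the unobservable event
$\mathit{burn}$ sets $f$. The observable event $\mathit{lit}$ is enabled when
$w\wedge\neg f$, and the observable event $\mathit{dark}$ when $\neg w\vee f$.
The fault is not diagnosable, because the switch may stay off. We add a monitor
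variable $\due$, which is set forever when $\mathit{dark}$ occurs while $w$ holds,
and we ask for an alarm from that moment on.

\section{Formal Characterization}\label{sec:char}

\subsection{Alarm Contracts}

It is convenient to say when an alarm must be on, and when it may be on, by two
state predicates.

\begin{defi}[Contract]
A \emph{contract} is a pair $\tup{\due,\ok}$ of state predicates of $P$. Let
$E_1,\dots,E_k\subseteq E_o$ be the events seen at $k$ \emph{sites}, and let
$D_p$ be a deterministic LTS over $E_p$ with alarm $A_p$. These diagnosers
\emph{meet} the contract if every reachable state of
$P\otimes D_1\otimes\dots\otimes D_k$ satisfies
\[
\due\to A_1\vee\dots\vee A_k
\qquad\text{and}\qquad
A_p\to\ok\quad(1\le p\le k).
\]
Unless sites are mentioned, $k=1$ and $E_1=E_o$.
\end{defi}

Two of the three alarm conditions amount to a contract and a side condition on
the plant alone. The third is treated in Section~\ref{sec:bounded}.

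\begin{prop}\label{prop:contracts}
\begin{enumerate}
\item A diagnoser is correct and complete for $\Exact(A,\beta,d)$ iff
$P\models G(Y^d\beta\to\ob)$ and the diagnoser meets
$\tup{Y^d\beta,\ \ob\to Y^d\beta}$.
\item If $P\models G(\beta\to F\ob)$, every diagnoser that meets
$\tup{Y^dO\beta,\ O\beta}$ is correct and complete for $\Finite(A,\beta)$.
\item If $P$ and $D$ are finite and $D$ is correct and complete for
$\Finite(A,\beta)$, then $P\models G(\beta\to F\ob)$, and a diagnoser with one
more latch meets the contract in (2) for some $d$.
\end{enumerate}
\end{prop}

\begin{proof}
Item (1) restates the definitions.

(2) Correctness is immediate. If $\beta$ holds at position $i$, then $A$ holds
from $i+d$ on. If there is an observation point at or after $i+d$, we are done.
Otherwise there is a last observation point, and it is at or after $i$ by the
side condition. The alarm does not change after that point, so it holds there.

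(3) The side condition follows from completeness. Take as the new alarm a latch
$A^*$ that is initially false and is set forever once $A$ holds after an
observation. Correctness gives $A^*\to O\beta$. Let $d$ be the number of states
of the product of this diagnoser with $P$ and the monitor of $O\beta$. A path
ending in $Y^dO\beta\wedge\neg A^*$ would contain a cycle on which
$O\beta\wedge\neg A^*$ holds. Repeating the cycle forever contradicts
completeness.
\end{proof}

When the plant is diagnosable on some traces only, we strengthen $\due$ to
describe the situations in which the alarm is required, and leave $\ok$
unchanged. Correctness is then retained on all traces. The contract of the
running example is $\tup{\due,f}$.

\subsection{The Twin Plant}

Let $S_0$ be a copy of $P$, called the \emph{subject}. For each site $p$, let the
\emph{witness} $S_p$ be a copy of $P$ in which the events outside $E_p$ are
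renamed apart and made unobservable, their data becoming auxiliary variables.
Superscripts indicate the copy. The \emph{goal} of the contract is the clause
\begin{equation}\label{eq:goal}
\neg\due^0\vee\ok^1\vee\dots\vee\ok^k
\end{equation}
over $S_0\otimes\dots\otimes S_k$. For one site this product is the twin plant.
For several sites it is the product used to check
codiagnosability~\cite{QK06}.

If some diagnosers meet the contract, then the goal is an invariant of the
product. Indeed, if the subject satisfies $\due$, then some $A_p$ is on after its
path. The path of $S_p$ looks the same at site $p$, so it ends in $\ok$.

\subsection{Clausal Proofs}

We define proofs for an arbitrary product $S_0\otimes\dots\otimes S_k$. To treat
initiation like consecution, we use a pseudo-event $\init$ without data. All
components take part in it, and its steps are the assignments in which $V'$ is an
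initial state. They have no source state.

A \emph{state atom} is a predicate on the states of one component, which
\emph{owns} it. For a clause $C$ over state atoms, $C|_p$ consists of the
literals owned by $p$, and $C'$ is $C$ evaluated in the next state. The atoms
used to reason about an event $e$ are of two kinds. An atom owned by $p$ is a
predicate on the $e$-steps of $S_p$, or on its idle steps if $e$ is foreign to
it. This includes the primed and unprimed state atoms. A \emph{data atom} is a
predicate on the data of $e$ and has no owner. When the data are Boolean, the
data atoms are just the data variables.

A \emph{local fact} of $p$ for $e$ is a clause that holds on all $e$-steps of
$S_p$ (all idle steps, if $e$ is foreign) from states reachable in $S_p$. For
$\init$ it must hold on all steps. It may contain atoms owned by $p$ and, if $p$
takes part in $e$, data atoms.

\begin{defi}[Clausal proof]\label{def:proof}
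A \emph{clausal proof} of a set of goal clauses consists of distinct clauses
$C_1,\dots,C_m$ over state atoms, which include the goals, and of a derivation
$\pi_e$ for each event $e$ and for $e=\init$. The derivation $\pi_e$ contains
$C_1',\dots,C_m'$ among its lines. Each of its axioms is a local fact for $e$ of
a specified component or, if $e\ne\init$, one of $C_1,\dots,C_m$. We call $m$ the
number of \emph{clauses}, and write $s$ for the total number of \emph{lines}.
\end{defi}

The standard case is the following. The atoms are Boolean variables, and each
component has its own CNF encoding, with no auxiliary variable defined in terms
of two components. The clauses of these encodings are local facts. IC3 returns
$C_1,\dots,C_m$, and a resolution-based SAT solver refutes the negation of each
$C'_i$ under the axioms. Omitting the resolutions with the negated literals of
$C_i'$, and weakening at the end, gives a derivation of $C'_i$. Allowing other
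local facts only makes the synthesis theorem stronger. We use this freedom in
Sections~\ref{sec:converse} and~\ref{sec:limits}.

For finite components, invariant goals always have a clausal proof. Take clauses
that define the reachable states of the product, add the goals, and apply the
completeness of resolution.

\section{Synthesis of a Diagnoser from a Clausal Proof}\label{sec:synth}

Fix a clausal proof for $S_0\otimes\dots\otimes S_k$. We build an \emph{observer}
$O_p$ for each component. It reads the observations in which $S_p$ takes part, and
its state is a vector $z\in\{0,1\}^m$. We say that it \emph{marks} $C_i$ if
$z_i=1$. A mark is a claim that the part $C_i|_p$ is true. The observers will be
designed so that all claims are right and every clause is always marked by at
least one of them.

\subsection{Synthesis Algorithm}

For a component $p$ and a derivation $\pi_e$, assign a bit to each line by the
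rules of Figure~\ref{fig:rules}. We say that $p$ marks the lines whose bit is
$1$. Let $F^p_e(z,y)\in\{0,1\}^m$ be the bits of the lines $C_1',\dots,C_m'$,
where $y$ is the value of the data. If $e$ is foreign to $p$ or is unobservable,
the rule for data pivots is never used. Then $F^p_e$ does not depend on $y$ and is
monotone in $z$. The vector $F^p_{\init}$ is a constant.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|l|}\hline
\textbf{Line} & \textbf{Bit for component $p$}\\ \hline
local fact of $p$ & $1$\\
local fact of another component & $0$\\
axiom $C_i$ & $z_i$\\
weakening of a line with bit $a$ & $a$\\ \hline
resolvent of $C\vee x$ (bit $a$) and $D\vee\neg x$ (bit $b$), where & \\
\quad $x$ is owned by $p$ & $a\wedge b$\\
\quad $x$ is a data atom and $p$ takes part in $e$ & if $x(y)$ then $b$ else $a$\\
\quad neither case applies & $a\vee b$\\ \hline
\end{tabular}
\caption{The circuit $F^p_e$.}\label{fig:rules}
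\end{figure}

Two fixpoints account for the events that $O_p$ does not see. Operations on
vectors are bitwise.
\begin{itemize}
\item $\up_p(z)$: repeat $z\gets z\vee\bigvee_e F^p_e(z)$, where $e$ ranges over
the events foreign to $p$, until $z$ is stable.
\item $\down_p(z)$: repeat $z\gets z\wedge\bigwedge_u F^p_u(z)$, where $u$ ranges
over the unobservable events of $S_p$, until $z$ is stable.
\end{itemize}
Each is stable after at most $m$ rounds. Let
$\cl_p=\up_p\circ\down_p\circ\up_p$.

\begin{defi}[Observer]
The observer $O_p$ starts in $\cl_p(F^p_{\init})$. On the observation $(e,y)$ it
moves from $z$ to $\cl_p(F^p_e(z,y))$.
\end{defi}

Intuitively, $\down_p$ withdraws the claims that hidden steps of $S_p$ might
falsify. The purpose of $\up_p$ is to take over, in advance, the clauses that
other observers may give up without telling $O_p$.

\subsection{Running Example}

The twin plant of the light bulb has the inductive clauses
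$C_1=\neg w^0\vee w^1$ and $C_2=\neg\due^0\vee f^1$, of which $C_2$ is the goal.
For the event $\mathit{dark}$ we derive $C_2'$ as follows. The last column is the
bit of the witness.
\[
\begin{array}{lll}
\neg(\due^0)'\vee\due^0\vee w^0 & \text{local fact of the subject} & 0\\
\neg(\due^0)'\vee w^0\vee f^1 & \text{with } C_2 & z_2\\
\neg(\due^0)'\vee w^1\vee f^1 & \text{with } C_1 & z_1\vee z_2\\
\neg(\due^0)'\vee f^1 & \text{with the local fact } \neg w^1\vee f^1 & z_1\vee z_2\\
\neg(\due^0)'\vee (f^1)' & \text{with the local fact } \neg f^1\vee(f^1)' & z_1\vee z_2
\end{array}
\]
With the obvious derivations for the other cases, $O_1$ starts in $(0,0)$, sets
$z_1$ on $\mathit{on}$, clears it on $\mathit{off}$, and performs
$z_2\gets z_1\vee z_2$ on $\mathit{dark}$. The latch $z_2$ is the alarm.

\subsection{Formal Properties of the Synthesized Diagnoser}

Let $\bx_p(z)$ be the set of reachable states of $S_p$ that satisfy $C_i|_p$ for
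all $i$ with $z_i=1$. Setting more bits makes this set smaller. A tuple
$(z^0,\dots,z^k)$ \emph{covers} if $z^0\vee\dots\vee z^k=(1,\dots,1)$. A vector $z$
is \emph{saturated} for $p$ if $F^p_e(z)\le z$ for every $e$ foreign to $p$. Every
value of $\up_p$ is saturated, and hence so is every reachable state of $O_p$.

\begin{lem}\label{lem:sound}
Consider an $e$-step of $S_p$ with data $y$, or an idle step if $e$ is foreign to
$p$. If it starts in $\bx_p(z)$, it ends in $\bx_p(F^p_e(z,y))$. Moreover, the
initial states of $S_p$ belong to $\bx_p(F^p_{\init})$.
\end{lem}

\begin{proof}
Call a literal \emph{visible} if it is owned by $p$, or if it is a data literal
and $p$ takes part in $e$. We show, by induction on $\pi_e$, that each line marked
by $p$ contains a visible literal that is true on the step.

This holds for the local facts of $p$ by definition, and for a marked $C_i$
because the step starts in $\bx_p(z)$. Weakening preserves it. Consider a marked
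resolvent with pivot $x$. If $p$ owns $x$, both premises are marked. Their true
literals cannot be $x$ and $\neg x$, so one of them is in the resolvent. If $x$ is
a visible data atom, the premise whose pivot literal is false is marked, and its
true literal is in the resolvent. Otherwise $x$ is not visible and some premise is
marked, so again its true literal is in the resolvent.

The visible literals of $C_i'$ are those of $(C_i|_p)'$, which gives the claim.
The argument for $\init$ is the same, without the axioms $C_i$.
\end{proof}

\begin{lem}\label{lem:cover}
If $(z^p)_p$ covers, then $(F^p_e(z^p,y))_p$ covers, for every event $e$ and data
value $y$. Moreover, $(F^p_{\init})_p$ covers.
\end{lem}

\begin{proof}
We show by induction that every line is marked by some component. This is clear
for axioms and weakenings. Suppose that the pivot of a resolvent is owned by $p$.
If a component other than $p$ marks one of the premises, it marks the resolvent.
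If none does, then $p$ marks both premises, and so it marks the resolvent. Now
suppose that the pivot is a data atom. Some component $q$ marks the premise whose
pivot literal is false under $y$. Then $q$ marks the resolvent, whether or not it
takes part in $e$.
\end{proof}

\begin{lem}\label{lem:closure}
\begin{enumerate}
\item The set $\bx_p(\cl_p(z))$ contains $\bx_p(z)$ and is closed under the
unobservable steps of $S_p$.
\item Let $(z^p)_p$ cover, let $Q$ be a set of components, and let $z^p$ be
saturated for each $p\notin Q$. The tuple still covers after replacing $z^p$ by
$\cl_p(z^p)$ for all $p\in Q$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For a foreign event $e$, Lemma~\ref{lem:sound} applied to idle steps gives
$\bx_p(z)\subseteq\bx_p(F^p_e(z))$. The box of a disjunction of vectors is the
intersection of their boxes, so $\up_p$ does not change the box. The function
$\down_p$ only clears bits, so it can only enlarge the box. Its result $z^*$
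satisfies $z^*\le F^p_u(z^*)$ for every unobservable event $u$ of $S_p$. By
Lemma~\ref{lem:sound}, a $u$-step from $\bx_p(z^*)$ ends in
$\bx_p(F^p_u(z^*))\subseteq\bx_p(z^*)$.

(2) Each component computes on its own vector, so we may schedule the
computations as we like. First apply $\up_p$ for all $p\in Q$. This only sets
bits, so the tuple covers, and now all vectors are saturated. Then let the
components $p\in Q$ take turns, each applying $\down_p$ followed by $\up_p$.

During the turn of $p$, all other vectors are saturated. Suppose that the tuple
covers before a round of $\down_p$, and that the round clears bit $i$. Then bit
$i$ of $F^p_u(z^p)$ is $0$ for some unobservable event $u$ of $S_p$. By
Lemma~\ref{lem:cover}, bit $i$ of $F^q_u(z^q)$ is $1$ for some $q\ne p$. The event
$u$ is foreign to $q$ and $z^q$ is saturated, so $z^q_i=1$. Hence the tuple covers
after the round. The final $\up_p$ preserves covering and makes $z^p$ saturated
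before the next turn.
\end{proof}

\begin{thm}[Observers]\label{thm:observers}
Consider a clausal proof with $m$ clauses and $s$ lines for
$S_0\otimes\dots\otimes S_k$. Let $w$ be any finite sequence of observations, let
$w_p$ be the subsequence in which $S_p$ takes part, and let $z^p$ be the state of
$O_p$ after $w_p$.
\begin{enumerate}
\item Every path of $S_p$ with observations $w_p$ ends in $\bx_p(z^p)$.
\item The tuple $(z^0,\dots,z^k)$ covers.
\item $O_p$ has $m$ latches. Given the values of the data atoms, its next state
can be computed in time $O(s)$, and by circuits of total size $O(s^2)$. If $S_p$
has no unobservable or foreign events, the size is $O(s)$.
\end{enumerate}
\end{thm}

\begin{proof}
Item (1) follows by induction on the path from Lemmas~\ref{lem:sound}
and~\ref{lem:closure}(1).

For (2) we use induction on $w$. The initial states cover by
Lemmas~\ref{lem:cover} and~\ref{lem:closure}(2). Let $(z^p)_p$ cover, let $(e,y)$
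be the next observation, and let $Q$ be the set of components that take part in
$e$. By Lemma~\ref{lem:cover}, $(F^p_e(z^p,y))_p$ covers. For $p\notin Q$,
saturation gives $F^p_e(z^p)\le z^p$, so the tuple still covers if these
components keep $z^p$. Lemma~\ref{lem:closure}(2) concludes the step.

(3) Each line contributes $O(1)$ gates, and each derivation has at least $m$
lines. This gives size $O(s)$ when $\cl_p$ is the identity. In general, one round
of $\up_p$ or $\down_p$ has $O(s)$ gates, so $\cl_p$ has $O(ms)$ gates. There are
at most $s/m$ events, so the total size is $O(s^2)$.

For the running time, the circuits used by $\up_p$ and $\down_p$ are monotone.
Hence $\up_p(z)$ is the least saturated vector above $z$, and the order of the
updates is irrelevant. Evaluate the circuits once, and then propagate only the
changes, as in Horn satisfiability~\cite{DG84}. Each gate changes at most once,
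from $0$ to $1$, so this takes time $O(s)$. The case of $\down_p$ is dual.
\end{proof}

\begin{thm}[Synthesis]\label{thm:synthesis}
Suppose that the goal~\eqref{eq:goal} of a contract has a clausal proof with $m$
clauses and $s$ lines. Then the observers $O_1,\dots,O_k$ meet the contract, each
using the latch of the goal as its alarm. Each has $m$ latches and, given the
values of the data atoms, update time $O(s)$ and size $O(s^2)$. For a synchronous
plant and one site with $E_1=E_o$, the size is $O(s)$.
\end{thm}

\begin{proof}
Consider a path of $P$ with observations $w$. Every copy can follow this path, so
by Theorem~\ref{thm:observers}(1) its last state belongs to $\bx_p(z^p)$ for all
$p$. If a site $p\ge1$ marks the goal, this state satisfies $\ok$. If the state
satisfies $\due$, then $O_0$ does not mark the goal, and by
Theorem~\ref{thm:observers}(2) some site does. The bounds are those of
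Theorem~\ref{thm:observers}(3).
\end{proof}

The observer $O_0$ is used only in the proof and is not implemented. By
Proposition~\ref{prop:contracts} and the existence of clausal proofs, the theorem
applies to every diagnosable \Exact{} or \Finite{} condition on a finite plant.

\subsection{Bounded Delay}\label{sec:bounded}

For $\Bound(A,\beta,d)$ the alarm may be raised at any observation point in a
window of $d+1$ positions. Diagnosability fails when $K\tau$ fails at all of
them, and each failure may be witnessed by a different trace. We therefore use
one witness for each point.

The subject $S_0$ runs $P$, and nondeterministically selects a position $i$ where
$\beta$ holds. The predicate $\due_r$, for $0\le r\le d+1$, holds exactly when the
current position is $i+d$ and the window $[i,i+d]$ contains $r$ observation
points.

Each witness $S_1,\dots,S_{d+1}$ is a copy of $P$ with additional states
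$\bot_1,\dots,\bot_{d+1}$. Whenever it can make an observable step to a state that
violates $\tau=O^{\le d}\beta$, it may move to $\bot_1$ on that observation
instead. For $j\le d$, every observation leads from $\bot_j$ to $\bot_{j+1}$.
These are the only steps from the new states. We also make $\bot_1$ initial, to
ensure that it is reachable. All copies share $E_o$. The goals are
\begin{equation}\label{eq:bounded}
\neg\due_r\vee\bigvee_{j=1}^{r}\neg(S_j\text{ is in }\bot_j)
\qquad(0\le r\le d+1).
\end{equation}

\begin{thm}[Bounded delay]\label{thm:bounded}
The condition $\Bound(A,\beta,d)$ is diagnosable iff the goals~\eqref{eq:bounded}
are invariants of $S_0\otimes\dots\otimes S_{d+1}$. A clausal proof of these goals
with $m$ clauses and $s$ lines yields a correct and complete diagnoser with
$(d+1)m+1$ latches and, given the values of the data atoms, update time
$O((d+1)s)$.
\end{thm}

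\begin{proof}
After a sequence of at least $j$ observations, a witness can be in $\bot_j$ iff
$K\tau$ fails at the $j$-th last observation point. When $\due_r$ holds, there have
been at least $r$ observations, and the last $r$ observation points are those of
the window. The copies constrain each other only through the observations. Hence
a goal can be violated iff some window contains no observation point with $K\tau$.
This proves the first statement.

The diagnoser runs $O_1,\dots,O_{d+1}$, and sets $A$ iff
$\bot_1\notin\bx_j(z^j)$ for some $j$. Since $\bot_1$ is reachable, $A$ is the
disjunction of those latches $z^j_i$ for which $\bot_1$ falsifies $C_i|_j$.

If $\tau$ is false at an observation point, every witness can be in $\bot_1$. By
Theorem~\ref{thm:observers}(1) the alarm is off, so the diagnoser is correct.

For completeness, let $\beta$ hold at position $i$ of a trace, and consider the
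observers at position $i+d$. The subject can be in a state satisfying $\due_r$,
where $r$ is the number of observation points in the window. So $O_0$ does not mark
the goal with index $r$, and some $O_j$ with $j\ge1$ does. Its box is not empty,
because $S_j$ can follow the trace. Hence its part of the goal is not the empty
clause. This means that $j\le r$ and $\bot_j\notin\bx_j(z^j)$. Suppose that
$\bot_1$ was in the box of $O_j$ at the $j$-th last observation point. By
Lemmas~\ref{lem:sound} and~\ref{lem:closure}(1), $\bot_j$ would be in its box
$j-1$ observations later, a contradiction. So the alarm was on at that point,
which lies in the window.
\end{proof}

\subsection{Recovery}

The observers can also implement a recovery policy that was designed under full
observability. Let $c_0,\dots,c_k$ be observable events without data, called
commands. The policy is given by state predicates $\mathit{safe}_p$, which say
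when $c_p$ is acceptable. Let $\hat P$ be $P$ with each $c_p$ disabled outside
$\mathit{safe}_p$. A controller reads the observations and offers one command at
each moment. In closed loop, the commands that are not on offer are disabled.

\begin{cor}
Suppose that $\mathit{safe}_0^0\vee\dots\vee\mathit{safe}_k^k$ has a clausal proof
with $m$ clauses in the product of $k+1$ copies of $\hat P$ that share $E_o$. Then
there is a controller with $(k+1)m$ latches that, in closed loop with $P$, always
offers a command that is acceptable in the current state.
\end{cor}

\begin{proof}
Run all the observers, and offer $c_p$ for the least $p$ such that $O_p$ marks the
goal. There is one by Theorem~\ref{thm:observers}(2). If the closed-loop path so
far is a path of $\hat P$, its last state satisfies $\mathit{safe}_p$ by
Theorem~\ref{thm:observers}(1). The next step is then again a step of $\hat P$, and
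the claim follows by induction.
\end{proof}

\section{From Diagnosers to Clausal Proofs}\label{sec:converse}

We now show that proofs account for the best diagnosers. A \emph{ghost extension}
of $P$ is a product $P\otimes G$, where $G$ is a finite deterministic LTS over
$E_o$. It has the same paths as $P$, up to the values of the new variables. Hence
a diagnoser meets a contract on $P\otimes G$ iff it meets it on $P$. In
particular, a diagnoser synthesized from a proof about $P\otimes G$ does not have
to implement $G$.

\begin{thm}[Optimality]\label{thm:converse}
Let $P$ be a finite plant, and consider a contract that some diagnoser meets
(with one site). Let $\mu$ and $\sigma$ be the least number of latches and the
least size of such a diagnoser. Let $m^*$ and $s^*$ be the least number of clauses
and of lines in a clausal proof of the goal, over the twin plants of all ghost
extensions of $P$. Then:
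\begin{enumerate}
\item $\mu\le m^*\le\mu+\lceil\log_2(\mu+1)\rceil+1$;
\item if $P$ is synchronous, $\sigma=\Theta(s^*)$, with absolute constants.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:synthesis} gives $\mu\le m^*$ and, in the synchronous case,
$\sigma=O(s^*)$.

(1) Let $D$ meet the contract with $\mu$ latches. The ghost $G$ runs $D$ and also
stores, in binary, the number of latches of $D$ that are $0$. This is the Berger
code~\cite{Berger61}, and it has $\mu+\lceil\log_2(\mu+1)\rceil$ bits. If one
codeword is bitwise below another, the two are equal. Indeed, the first has at
least as many zeros among the latches of $D$, while its stored count is at most
that of the second.

Take the goal and the clause $\neg q^0\vee q^1$ for each bit $q$ of $G$. Use as
atoms all variables, together with $\due^0$, $\ok^1$ and their primed versions. An
assignment to the atoms that satisfies all local facts for an event describes a
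step of each copy from a reachable state, with the same data. If it also
satisfies our clauses, the two ghosts are equal before the step, and by
determinism they are equal after it. Every reachable state of $P\otimes G$
satisfies $\due\to A$ and $A\to\ok$, so the goal holds after the step as well.
Likewise, all clauses hold initially. The derivations exist by completeness of
resolution.

(2) Let $D$ meet the contract, and take $G=D$. The clauses are the goal and, for
each latch $q$, the two clauses of $q^0\leftrightarrow q^1$. Fix an event $e$. For
each gate $\gamma$ of the circuit for $e$, let the atom $\gamma^p$ be its value in
copy $p$. The clauses that define a gate from its inputs are local facts, and the
data inputs are common to the copies. In topological order, derive
$\gamma^0\leftrightarrow\gamma^1$ from the equivalences for the inputs of $\gamma$.
Each such inference involves at most six atoms and takes $O(1)$ lines. With $O(1)$
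more lines per latch we obtain $(q^0)'\leftrightarrow(q^1)'$.

The primed goal follows by two resolutions from $\neg(A^0)'\vee(A^1)'$ and the
local facts $\neg(\due^0)'\vee(A^0)'$ and $\neg(A^1)'\vee(\ok^1)'$. For $\init$ the
values of the latches are local facts, and the goal is derived in the same way.
The total number of lines is $O(|D|)$.
\end{proof}

The theorem does not say that a model checker will find an optimal proof. It says
that a lower bound on the memory of diagnosers is a lower bound on the number of
clauses that IC3 must produce, and that ghosts and reasoning within one copy
cannot avoid it.

\section{Plants with Real Variables}\label{sec:real}

Theorem~\ref{thm:synthesis} does not require the plant to be finite. However,
invariants over the reals often contain atoms that mention both copies, for
example a bound on the difference between two battery charges. We now allow such
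atoms as unconditional conjuncts.

Let $P$ be a synchronous plant with Boolean and real variables and data, described
in linear real arithmetic with rational coefficients. We consider one site.

\begin{defi}[Arithmetic proof]
An \emph{arithmetic proof} of the goal of a contract consists of clauses
$C_1,\dots,C_m$ as in Definition~\ref{def:proof}, and of \emph{comparisons}
\[
H_j:\quad f_j(V^1)\le g_j(V^0)\qquad(1\le j\le r),
\]
where $f_j$ and $g_j$ are affine. For each event, and for $\init$, it contains a
derivation of $C'_1,\dots,C_m'$ and, for each $j$, a derivation of the empty
clause, called the $j$-th refutation. The axioms are those of
Definition~\ref{def:proof}, and \emph{theory lemmas}. A theory lemma is a clause
of strict or non-strict linear inequalities, each over the data and the variables
of at most one copy. It must follow in real arithmetic from $H_1,\dots,H_r$
(omitted for $\init$), together with $\neg H_j'$ in the $j$-th refutation.
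\end{defi}

This is the form of a resolution proof from an SMT solver, after simplification by
the asserted comparisons, provided that the solver introduces no further atoms
that mention both copies.

\begin{thm}[Real registers]\label{thm:real}
Given an arithmetic proof with $m$ clauses, $r$ comparisons and $s$ lines for a
synchronous plant, one can construct in polynomial time a diagnoser with $m$
latches and $r$ real registers that meets the contract. An update evaluates $O(s)$
affine functions of the registers and data, and performs $O(s\log s)$ further
comparisons and discrete operations.
\end{thm}

\begin{proof}
Let $B$ be the set of plant states reachable with the observations received so
far. We maintain vectors $z^0,z^1$ and registers $\rho\in\mathbb R^r$ such that
\[
(z^0,z^1)\text{ covers},\qquad B\subseteq\bx_0(z^0)\cap\bx_1(z^1),\qquad
f_j\le\rho_j\le g_j\text{ on }B\text{ for all }j.
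\]
Only $z^1$ and $\rho$ are implemented. As in Theorem~\ref{thm:synthesis}, the first
two properties show that the latch of the goal in $z^1$ meets the contract.

Let $(e,y)$ be the next observation, $Z$ the set of $e$-steps from $B$ with data
$y$, and $B'$ the set of their targets. We may assume that $B'\neq\emptyset$, since
the update is irrelevant on observations that the plant cannot produce.

\emph{Splitting a theory lemma.} Let $L$ be a theory lemma of the $j$-th
refutation. Write $L=L_0\vee L_1$, where $L_1$ consists of the literals that
mention copy $1$. Let $t$ be a new real variable, and put
\begin{align*}
\alpha_0&=\neg L_0\wedge\textstyle\bigwedge_i \rho_i\le g_i(V^0)\ \wedge\ g_j((V^0)')<t,\\
\alpha_1&=\neg L_1\wedge\textstyle\bigwedge_i f_i(V^1)\le\rho_i\ \wedge\ t<f_j((V^1)').
\end{align*}
Together these imply $H_1,\dots,H_r$, $\neg H'_j$ and $\neg L$, so they are jointly
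unsatisfiable. They are conjunctions of linear inequalities, and share only the
variables $y$, $\rho$ and $t$. By Farkas' lemma, in Motzkin's form for strict
inequalities, some nonnegative combination of them is contradictory. The part of
the combination that comes from $\alpha_0$ is a single inequality $J_L(y,\rho,t)$,
implied by $\alpha_0$ and inconsistent with $\alpha_1$. It is computed off-line by
linear programming.

\emph{Testing a threshold.} Fix a value of $t$. Let $Z_0(t)$ be the set of steps in
$Z$ whose target satisfies $g_j<t$, and $Z_1(t)$ the set of those whose target
satisfies $t<f_j$. Let copy $1$ mark $L$ if $J_L$ is true, and let copy $0$ mark it
otherwise. If copy $p$ marks $L$, then $\alpha_p$ is false for all values of the
variables of that copy, so $L_p$ holds on $Z_p(t)$. Mark the other lines as in
Figure~\ref{fig:rules}.

Every axiom is now marked by some copy, and an axiom marked by $p$ has a true
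visible literal on each step of $Z_p(t)$. The inductions in Lemmas~\ref{lem:sound}
and~\ref{lem:cover} extend both properties to all lines. Thus some copy $p$ marks
the empty clause, and for any such $p$ the set $Z_p(t)$ is empty. Let $\phi(t)$ be
the bit of the empty clause for copy $1$. It is computed from $z^1$, $y$, $\rho$
and $t$, and
\begin{equation}\label{eq:threshold}
\phi(t)=1\ \Rightarrow\ f_j\le t\text{ on }B',\qquad
\phi(t)=0\ \Rightarrow\ t\le g_j\text{ on }B'.
\end{equation}

\emph{Updating a register.} Each $J_L$ that depends on $t$ changes its truth value
at one point, which is an affine function of $y$ and $\rho$. These points divide
the line into cells, namely the points themselves and the open intervals they
leave, and $\phi$ is constant on each cell. Since $B'\ne\emptyset$,
\eqref{eq:threshold} shows that $\phi$ is $0$ on the leftmost cell and $1$ on the
rightmost one. Sort the points, and find by bisection two adjacent cells with
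$\phi=0$ on the left and $\phi=1$ on the right. This does not require $\phi$ to be
monotone. Let $\rho'_j$ be the point common to the closures of the two cells. The
inequalities in~\eqref{eq:threshold} are non-strict, so $f_j\le\rho_j'\le g_j$ on
$B'$. Bisection evaluates the $j$-th refutation $O(\log s)$ times. Summing over
$j$, sorting and bisection cost $O(s\log s)$.

The new vectors $z^0$ and $z^1$ are obtained from the derivation of
$C'_1,\dots,C'_m$ by the same splitting, without the conjuncts in $t$ and with
$Z_0=Z_1=Z$. The initial values are computed off-line in the same way from the
derivations for $\init$, without $y$ and $\rho$.
\end{proof}

\section{Limits of Synthesis from Proofs}\label{sec:limits}

One might expect every short argument for diagnosability to give a small
diagnoser. We show that this fails for two common kinds of argument.

The synchronous plant $P_n$ has a constant mode bit $f$, a secret $a$ and a
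variable $\ell$ in $\{0,\dots,2^n-1\}$, a counter $c\in\{0,\dots,2^n\}$, and bits
$h$ and $\mathit{done}$. Initially $f$ and $a$ are arbitrary and the other
variables are $0$. There are two events, each with $n$ bits of data. Variables that
are not mentioned keep their values.
\begin{itemize}
\item $\mathit{put}(y)$ requires $y\ge c$. It is disabled if $f\wedge y=a$, and if
$\neg f\wedge\neg h\wedge y>a$. It sets $c\gets y+1$ and $h\gets h\vee(y=a)$.
\item $\mathit{ask}(y)$ requires $y=a$ and $h=\neg f$. It sets $\ell\gets y$,
$c\gets0$, $h\gets0$ and $\mathit{done}\gets1$, and chooses a new $a$.
\end{itemize}
In a reachable state, $\mathit{ask}(a)$ is enabled if $f$ or $h$ holds, and
$\mathit{put}(a)$ is enabled otherwise. The observations form \emph{rounds}. A
round puts the elements of an arbitrary set $U$ in increasing order and then asks
some $y$. In the nominal mode ($\neg f$) any $y\in U$ may be asked, and in the
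faulty mode any $y\notin U$. The plant has a description of size $O(n)$.

The liveness-to-safety reduction~\cite{BAS02} checks $\Finite(A,f)$ without
choosing a bound on the delay. Add an observable event $\mathit{save}$, which can
occur once and records the current state. Let $\mathit{loop}$ hold when at least one
step of $P_n$ has been made since $\mathit{save}$, and the state of $P_n$ equals
the recorded one. Call the resulting plant $P_n^{\circ}$. The goal of the contract
$\tup{\mathit{loop}\wedge f,\ \mathit{loop}\to f}$ says that the twin plant of
$P_n$ has no reachable cycle with a faulty subject and a nominal witness.

\begin{thm}\label{thm:limits}
For every $n\ge1$:
\begin{enumerate}
\item The condition $\Finite(A,f)$ is diagnosable in $P_n$. This follows from an
inductive invariant of the twin plant that consists of one clause and one 2-DNF
formula of size $O(n)$.
\item The goal of $\tup{\mathit{loop}\wedge f,\ \mathit{loop}\to f}$ has a clausal
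proof with $O(n)$ clauses and lines, in a ghost extension of $P_n^{\circ}$.
\item Every correct and complete finite diagnoser for $\Finite(A,f)$ in $P_n$ has
at least $2^n$ latches. Hence every clausal proof of the goal of
$\tup{Y^dOf,\ Of}$, for any $d$ and any ghost extension, has at least $2^n$
clauses.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Consider
\[
(a^0\ne a^1\ \vee\ h^0=h^1)\ \wedge\ (\neg\mathit{done}^0\vee\neg f^0\vee f^1).
\]
The first conjunct is a disjunction of $2n+2$ terms with two literals each. Both
conjuncts hold initially and are preserved by $\mathit{put}$. A joint
$\mathit{ask}$ requires $a^0=a^1$, so $h^0=h^1$ and therefore $f^0=f^1$. It also
resets $h$ in both copies. So the formula is inductive. By its second conjunct the
fault is known after the first $\mathit{ask}$, which occurs within $2^n+1$ steps.

(2) By the proof of Theorem~\ref{thm:converse}(2), it suffices to give a diagnoser
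of size $O(n)$ that meets this contract on $P_n^{\circ}$. It stores whether
$\mathit{save}$ has occurred, a target $t$ and a bit $g$, all initially $0$. On
$\mathit{put}(y)$ it sets $g\gets g\vee(y=t)$. On $\mathit{ask}(y)$ it sets
$A\gets\neg g$ and $g\gets0$, and also $t\gets y$ if $\mathit{save}$ has not
occurred. Thus, from $\mathit{save}$ on, $t$ is the recorded value of $\ell$.

Suppose that $\mathit{loop}$ holds. Since $\mathit{put}$ increases $c$, some
$\mathit{ask}$ has occurred since $\mathit{save}$. Since $\ell$ has its recorded
value, the last one was $\mathit{ask}(t)$. The target is constant within a round, so
at that moment $g$ told whether $t$ had been put in the round. Hence $A=f$ whenever
$\mathit{loop}$ holds, as required.

(3) Suppose that a correct diagnoser has fewer than $2^{2^n}$ states. We build a
nominal and a faulty trace, round by round, so that the diagnoser is in the same
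state on both at the start of each round. From that state, two different sets $U$
and $U'$ of puts lead to the same state. By symmetry we may choose
$y\in U\setminus U'$. Extend the nominal trace by the puts of $U$ and
$\mathit{ask}(y)$, and the faulty trace by the puts of $U'$ and $\mathit{ask}(y)$.

The diagnoser ends the round in the same state on both traces, so by correctness
its alarm is off. It is also off during the puts of $U'$, because the nominal trace
could have continued with any increasing sequence of puts. The alarm is therefore
never raised on the faulty trace, and the diagnoser is not complete. The statement
about proofs follows from Proposition~\ref{prop:contracts}(2) and
Theorem~\ref{thm:synthesis}.
\end{proof}

The invariant in (1) also has a BDD of linear size when the variables of the two
copies are interleaved. Small BDD invariants therefore do not guarantee small
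diagnosers either.

A variant of $P_n$ shows how much can be saved over the subset construction. In the
faulty mode, let the first $\mathit{ask}$ be followed immediately by an event that
the nominal mode never produces, and let $\due$ record this event. The goal
$\neg\due^0\vee f^1$ is inductive by itself, so Theorem~\ref{thm:synthesis} gives a
diagnoser for $\Finite(A,f)$ with one latch. A maximal diagnoser, such as the one
built in~\cite{BCGT15}, must decide at the first $\mathit{ask}(y)$ whether $y$ was
put, and so has at least $2^{2^n}$ states.

\section{Related Work}\label{sec:related}

\subsection{Diagnoser Synthesis}

The subset construction for diagnosers goes back to Sampath et
al.~\cite{Sampath95}, and is extended to the three alarm conditions
in~\cite{BCGT15}. Symbolic approaches represent belief states by
BDDs~\cite{SPT04,CTT19}, or call a SAT solver on the observations~\cite{GARK07}.
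They compute exact diagnoses, which is more than we do, but their cost is not
bounded by that of checking diagnosability. Bittner et al.~\cite{BBCGTV22} study
the diagnosability of alarm conditions under fairness. Rintanen~\cite{Rintanen07}
proved that diagnosers of succinct plants may need doubly exponentially many
states. What Theorem~\ref{thm:limits} adds is that this happens in the presence of
short proofs of two specific kinds. We know of no earlier bound on the memory and
update time of a diagnoser in terms of the size of a diagnosability proof.

The closest synthesis results concern decoders. Liu et al.~\cite{LCLJ11} check on two
copies of an encoder that its input can be recovered from its output, and obtain a
decoder by Craig interpolation. Tu and Jiang~\cite{TJ13} extend this to decoders
with feedback. In diagnosis the hidden behavior generally cannot be recovered, and
the main question is what to remember about it. Our answer is one bit for each
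clause of the invariant.

\subsection{Interpolation}

For two components that both see the data, Figure~\ref{fig:rules} is Pudl\'ak's
construction~\cite{Pudlak97}, and Lemmas~\ref{lem:sound} and~\ref{lem:cover} are its
usual correctness proof; see also~\cite{Krajicek97}. Our contribution is its use
with feedback, and the closure operators that make it work for asynchronous
components with different observations. Hofferek et al.~\cite{HGKJB13} extract
several coordinated combinational circuits from one proof. They assume that all
parts share the same symbols and that local pivots are resolved first. We need
neither assumption. Interpolants of cyclic proofs are also described by fixpoint
equations, for instance in provability logic~\cite{Shamkanov14}.

Theorem~\ref{thm:converse}(2) is a sequential counterpart of Razborov's
characterization of circuit size by two-party protocols~\cite{Razborov95}. Giving
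one-sided reasoning for free follows the semantic derivations
of~\cite{Krajicek97}. In Section~\ref{sec:real}, splitting theory lemmas by Farkas'
lemma is standard~\cite{McMillan05}, and Christ et al.~\cite{CHN13} split mixed
inequalities by a fresh variable. We compute a value for that variable at run time
and keep it as the state of the diagnoser.

\subsection{Invariants and Automata}

Czerwi\'nski et al.~\cite{CLMMKS18} turn a finitely represented invariant of a
product of well-structured systems into a regular separator. Their construction
takes one system to be deterministic and produces a nondeterministic automaton.
Automata whose states are assertions also occur in trace
abstraction~\cite{HHP09}. The boxes of our observers are Cartesian predicate
abstractions~\cite{BPR01}, and Jhala and McMillan~\cite{JM05} use interpolants to
approximate abstract transition relations. In these terms,
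Theorem~\ref{thm:observers} says that the abstraction by the local parts of the
clauses is precise enough to enforce the goals, and that the proof supplies an
abstract transformer that runs in linear time.

\section{Conclusions and Future Work}\label{sec:conclusions}

We have shown that a clausal proof of diagnosability contains a diagnoser, with a
latch for each clause and a constant number of gates for each inference. For
asynchronous plants these gates are iterated to a fixpoint, which still takes
linear time. For finite plants and one site, proofs with ghosts and free local
facts characterize the least memory of a diagnoser and, in the synchronous case,
its least size. Hence the validation step of the design flow can supply the
implementation, as long as it produces a proof of the right form.

Several questions remain. The first is experimental: how large are the diagnosers
obtained from IC3 on industrial models, and can the search be guided toward few
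clauses? The second is whether the circuits for asynchronous plants can be made
linear in size, as the running time is. The third is to extend
Theorem~\ref{thm:real} to unobservable events, where the fixpoints range over real
vectors. Finally, it would be useful to have a form of certificate from which
maximal diagnosers can be extracted.

\end{document}
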